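# A refined pointwise residual method with the optimal asymptotic error constant for ill-posed linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pointwise residual method approximates the normal primal–dual solutions of a solvable linear programming problem with error $O(h)$, where $h$ bounds the entrywise errors in the data. We refine the method and determine the best attainable leading term. For every solvable problem, however degenerate, and all sufficiently small $h$, the refined method approximates one fixed normal solution to within $\mathcal R+O(h^2)$, where $\mathcal R$ is an explicit Chebyshev radius. If the error levels of the right-hand side and the objective are positive, no method has a smaller asymptotic constant outside a null subset of each class of problems that have a unique normal solution with prescribed active constraints. In the maximum norm the refined method uses only linear programming. For that norm we also find the best constant, relative to the level of the residual, that depends on the constraint matrix alone. In general the original method has no such constant.

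2020 *Mathematics subject classification*: 90C05, 90C31, 65J20.

*Keywords and phrases*: ill-posed linear programming problems, approximate data, pointwise residual method, normal solution, optimal recovery.

## 1. Introduction

The solution of a linear programming (LP) problem need not depend continuously on its coefficients. An arbitrarily small error in the data can move the solution a long way or destroy it. Regularization methods, which go back to Tikhonov [14], restore stability by using the level of the errors.

When a level is known for each coefficient, the regularized problem can itself be an LP problem. Methods of this kind were developed by Vasil'ev, Ivanitskii, Morozov and Karmazin [8, 16, 17]. Ivanitskiy, Ejov and Vasilyev [7, Theorem 3.2] treated the primal and dual problems together. They proved that the pointwise residual method approximates the set of normal solutions, that is, solutions of least $\ell_1$-norm, with error $O(h+\varepsilon)$. Here $h$ is the largest error level and $\varepsilon$ is the tolerance in the auxiliary problem. Their estimate contains a Hoffman constant, whose accurate estimation they left open.

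Sharp constants are known for a different question: how far does the solution of a perturbed problem move? We mention Li [10] and Cánovas et al. [2, 3]. Such constants describe the direct solution of the approximate problem and do not limit the accuracy of other methods. For random errors in all coefficients, Voronin [18] and Budanova and Mbakop [1] obtain estimators and confidence intervals for the optimal value whose accuracy has the order of the noise, without constraint qualifications. We know of no result giving the least error constant, among all methods, for the solution of an ill-posed LP problem.

In this paper we find that constant and attain it by refining the method of [7].

- For every solvable problem and sufficiently small $h$ and $\varepsilon$, the distance from the output to one fixed normal solution is at most $\mathcal R+O(h^2)$ (Theorem 3.3). The norm is arbitrary, and $\varepsilon$ does not enter the bound.
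- If the error levels of the right-hand side and the objective are positive, no method improves on $\mathcal R$ throughout a neighbourhood of any solvable problem. This holds even among problems with the same active constraints (Theorem 4.2). The restriction matters because degenerate problems have measure zero in the full data space.
- In the maximum norm, the best constant that depends on the matrix alone is given by the inverses of its square submatrices (Corollary 4.3). The constant of the original method can exceed it by an arbitrarily large factor (Section 6).

Several ingredients are borrowed. The pointwise residual inequalities are of Oettli–Prager type [12]. Identifying active constraints through a tolerance that dominates an error bound is an idea of Facchinei, Fischer and Kanzow [5]; see [4] for noisy data. Voronin [18] also uses regularization to select constraints before removing its bias. Chebyshev centres and the radius of information come from optimal recovery [11, 15]. Confining superefficiency to a negligible set follows Le Cam [9] and the asymptotic setting of [15].

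## 2. Refined pointwise residual method

Let $B\in\mathbb R^{p\times n}$, $d\in\mathbb R^p$ and $c\in\mathbb R^n$. We study the pair of problems

$$
\min\{\langle c,u\rangle \mid u\ge0,\ Bu\le d\},\qquad
\max\{-\langle d,v\rangle \mid v\ge0,\ c+B^Tv\ge0\}. \tag{2.1}
$$

Write $\theta=(B,d,c)$, $N=n+p$, $w=(u,v)\in\mathbb R^N$ and

$$
K(\theta)=\begin{bmatrix}0&B^T\\-B&0\end{bmatrix},\qquad
q(\theta)=\begin{bmatrix}c\\ d\end{bmatrix},\qquad
s(\theta,w)=K(\theta)w+q(\theta).
$$

All three are linear in $\theta$. For the exact data we write simply $K$ and $q$. Inequalities and absolute values are entrywise, $\mathbf 1$ is the vector of ones, and $\mathbb R^P$ is the space of vectors in $\mathbb R^N$ that vanish outside an index set $P$.

The set of primal–dual solutions is

$$
W=\{w\ge0\mid s(\theta,w)\ge0,\ \langle q,w\rangle\le0\}.
$$

Since $K$ is skew-symmetric, $\langle q,w\rangle=\langle w,s(\theta,w)\rangle$, so the last condition expresses complementarity. We assume throughout that the exact problem is *solvable*, that is, $W\ne\varnothing$. Its normal solutions form the nonempty polytope

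$$
W_*=\{w\in W\mid \|w\|_1=f_*\},\qquad f_*=\min_{w\in W}\|w\|_1 .
$$

### A distinguished normal solution

Put $x(w)=(w,s(\theta,w))\in\mathbb R^{2N}$. For $Z\subseteq\{1,\dots,2N\}$ let

$$
F_Z=\{w\in W_*\mid x_i(w)=0\text{ for all } i\in Z\}.
$$

Start with $Z=\varnothing$. For $i=1,\dots,2N$ in turn, add $i$ to $Z$ if $F_{Z\cup\{i\}}\neq\varnothing$. Denote the final set by $Z_*$ and put

$$
P=\{j\le N\mid j\notin Z_*\},\qquad A=\{i\le N\mid N+i\in Z_*\}.
$$

We call $(P,A)$ the *pattern* of the problem. Define

$$
\kappa(B)=\max_{I,J}\ \max\{\|B_{IJ}^{-1}\|_\infty,\ \|(B_{IJ}^{T})^{-1}\|_\infty\},
$$

where $B_{IJ}$ runs over the nonsingular square submatrices of $B$, the matrix norm is the largest absolute row sum, and $\kappa(0)=0$.

**THEOREM 2.1.** *The set $F_{Z_*}$ consists of one point $w_*$. Its support is $P$, the zero set of $s(\theta,w_*)$ is $A$, and $P\subseteq A$. Moreover,*

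$$
\|z\|_\infty\le\kappa(B)\,\|(Kz)_A\|_\infty\qquad\text{for all } z\in\mathbb R^P. \tag{2.2}
$$

**PROOF.** By construction $F_{Z_*}\neq\varnothing$, while $F_{Z_*\cup\{i\}}=\varnothing$ for $i\notin Z_*$. Thus, for any $w\in F_{Z_*}$, the zero set of $x(w)$ is exactly $Z_*$. Complementarity gives $P\subseteq A$.

Suppose that $0\ne z\in\mathbb R^P$ and $(Kz)_A=0$. After a change of sign, $\langle\mathbf 1,z\rangle\le0$, so $z$ has a negative entry. Let $\lambda>0$ be the largest number with $x(w+\lambda z)\ge0$. This vector vanishes on $Z_*$ and at one further index. The point $w+\lambda z$ satisfies complementarity and has $\ell_1$-norm at most $f_*$. It therefore lies in $W_*$, contrary to the maximality of $Z_*$.

Hence the submatrix $K_{AP}$ is injective, and the equation $K_{AP}w_P=-q_A$ determines $w$. The two off-diagonal blocks of $K_{AP}$ are submatrices of $B^T$ and $-B$ of full column rank. Choosing in each block rows that form a nonsingular square matrix gives (2.2). □

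### The method

We are given data $\widetilde\theta$ and levels $\sigma=(\Delta,\delta,\xi)\ge0$ such that

$$
|\widetilde\theta-\theta|\le\sigma. \tag{2.3}
$$

Let $h$ be the largest entry of $\sigma$, and put

$$
D=\begin{bmatrix}0&\Delta^T\\ \Delta&0\end{bmatrix},\qquad
\eta=\begin{bmatrix}\xi\\ \delta\end{bmatrix}.
$$

For any data triple $\zeta$ with $|\zeta|\le\sigma$, any $z\in\mathbb R^N$ and any $w\ge0$,

$$
|K(\zeta)z|\le D|z|,\qquad |s(\zeta,w)|\le Dw+\eta\le h(1+\|w\|_1)\mathbf 1. \tag{2.4}
$$

The method of [7] minimizes $\|w\|_1$ over

$$
W(\sigma)=\{w\ge0\mid s(\widetilde\theta,w)\ge-(Dw+\eta),\ \langle q(\widetilde\theta),w\rangle\le\langle\eta,w\rangle\}.
$$

Let $w^0\in W(\sigma)$ attain the minimum to within $\varepsilon\ge0$. By (2.3) and (2.4), $W\subseteq W(\sigma)$, so $\|w^0\|_1\le f_*+\varepsilon$.

Fix a norm or seminorm $\|\cdot\|$ in which to measure the error. The *Chebyshev radius* of a nonempty compact set $Y$ is

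$$
\operatorname{rad}Y=\min_{a\in\mathbb R^N}\max_{y\in Y}\|y-a\|,
$$

and any minimizing $a$ is a *Chebyshev centre*. Choose a tolerance $\tau\ge0$, for instance $\tau=\sqrt h$, and refine $w^0$ as follows.

**Step 1.** Let $Q_Z$ be the set of $w\in W(\sigma)$ such that $\|w\|_1\le\|w^0\|_1+\tau$ and, for $i=1,\dots,N$,

$$
w_i=0\ \text{ if } i\in Z,\qquad s_i(\widetilde\theta,w)\le(Dw+\eta)_i\ \text{ if } N+i\in Z.
$$

Start with $Z=\varnothing$. For $i=1,\dots,2N$ in turn, add $i$ to $Z$ if $Q_{Z\cup\{i\}}\ne\varnothing$. For the final $Z$ put $Q=Q_Z$ and $\widehat A=\{i\le N\mid N+i\in Z\}$.

**Step 2.** Find the smallest box $\{w\mid |w-m|\le r\}$ containing $Q$.

**Step 3.** Return a Chebyshev centre $\widehat w$ of the polytope

$$
\Pi=\bigl\{w\in Q\ \big|\ |s(\widetilde\theta,w)-s(\zeta',m)|_{\widehat A}\le(Dr)_{\widehat A}\ \text{ for some } |\zeta'|\le\sigma\bigr\}. \tag{2.5}
$$

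If $\Pi$ is empty, return $w^0$.

Condition (2.5) requires the same perturbation of the matrix to explain both the primal and the dual residuals.

The midpoint $\overline w$ of the smallest box containing $\Pi$ is a Chebyshev centre for the maximum norm and, simultaneously, for every seminorm $z\mapsto|z_j|$. Computing it takes at most $6N+1$ LP problems in all, each with $O(np)$ variables and constraints. For other norms, finding the centre need not be an LP problem.

## 3. Estimation of the speed of convergence

We use Hoffman's theorem [6] in the following form. If a system $Hx\le g$ is consistent, then the distance from any $x$ to its solution set is at most a constant times $\|(Hx-g)^+\|_\infty$. The constant depends only on $H$ and on the norm used for the distance.

In particular, there is $M\ge1$, depending on $\theta$, such that for all $w\ge0$,

$$
\min_{w'\in W_*}\|w-w'\|_1\le M\max\{\|w\|_1-f_*,\ \|(-s(\theta,w))^+\|_\infty,\ \langle q,w\rangle\}. \tag{3.1}
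$$

Up to the choice of norm, this is the constant of [7]. Here it will affect only the range of validity of the estimate.

Put $L=2(f_*+2)$ and $b=\max\{1,\max_{i,j}|b_{ij}|\}$. Let $\mu$ be the least positive entry of $x(w)$ over the vertices $w$ of $W_*$, with $\mu=\infty$ if there is none. We require

$$
MLh\le\tau,\qquad \varepsilon+\tau<\min\Bigl\{1,\frac{\mu}{2NbM}\Bigr\}. \tag{3.2}
$$

For $\tau=\sqrt h$, this holds for all sufficiently small $h$ and $\varepsilon$. The method does not use $M$, $L$, $b$ or $\mu$.

**THEOREM 3.1.** *Let the problem be solvable, and let (2.3) and (3.2) hold. Then Step 1 ends with $Z=Z_*$. In particular, $\widehat A=A$ and $w_*\in Q\subseteq\mathbb R^P$.*

**PROOF.** Let $w\in W(\sigma)$ and $\|w\|_1\le f_*+1$. By (2.3) and (2.4),

$$
2(Dw+\eta)\le Lh\mathbf 1,\qquad s(\theta,w)\ge-Lh\mathbf 1,\qquad \langle q,w\rangle\le2\langle\eta,w\rangle\le Lh .
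$$

As in [7], inequality (3.1) now gives

$$
\min_{w'\in W_*}\|w-w'\|_1\le M\max\{\|w\|_1-f_*,\ Lh\}. \tag{3.3}
$$

If $\|w^0\|_1<f_*$, then (3.3) yields $\|w^0\|_1\ge f_*-MLh$. In all cases, therefore,

$$
f_*\le\|w^0\|_1+\tau\le f_*+\varepsilon+\tau\le f_*+1 .
$$

The first inequality and (2.4) show that $F_Z\subseteq Q_Z$ for every $Z$.

Conversely, let $w\in Q_Z$. For $i\in Z$ we have $x_i(w)\le Lh\le\tau$. By (3.3), some $w'\in W_*$ satisfies $\|w-w'\|_1\le M(\varepsilon+\tau)$. Hence

$$
x_i(w')\le\tau+bM(\varepsilon+\tau)\le2bM(\varepsilon+\tau)<\mu/N,\qquad i\in Z .
$$

The polytope $W_*$ has dimension at most $N-1$, so $w'$ is a convex combination of at most $N$ vertices. One of them, say $w''$, has weight at least $1/N$. Since $x$ is affine and nonnegative on $W_*$, we get $x_i(w'')<\mu$, and thus $x_i(w'')=0$, for all $i\in Z$. So $F_Z\neq\varnothing$.

Consequently $Q_Z\neq\varnothing$ if and only if $F_Z\ne\varnothing$, and Step 1 makes the same decisions as the construction of $Z_*$. □

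We now define the leading term of the error. For $|\zeta|\le\sigma$ let

$$
T(\zeta)=\bigl\{z\in\mathbb R^P\ \big|\ \bigl(Kz+s(\zeta-\zeta',w_*)\bigr)_A=0\ \text{ for some } |\zeta'|\le\sigma\bigr\}. \tag{3.4}
$$

We call $\zeta'$ a *witness* for $z$. The set $T(\zeta)$ is a polyhedron containing $0$, and it is bounded by (2.2). It consists of the first-order displacements of $w_*$ that preserve the pattern and are compatible with the observation $\theta+\zeta$. Put

$$
\mathcal R(\theta,\sigma)=\sup_{|\zeta|\le\sigma}\operatorname{rad}T(\zeta),\qquad
\Omega=\max_{z\in T(0)}\|z\|,\qquad
\omega_j=\max_{z\in T(0)}z_j . \tag{3.5}
$$

These quantities are positively homogeneous of degree one in $\sigma$, and each $\omega_j$ is the value of an LP problem. In the nondegenerate case $P=A$, one has $\omega_P=|K_{PP}^{-1}|(Dw_*+\eta)_P$. This is the classical componentwise bound for square linear systems [13].

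**LEMMA 3.2.** *For every seminorm, $\Omega\le\mathcal R\le2\Omega$. For the seminorm $|z_j|$ we have $\mathcal R=\omega_j$. For the maximum norm,*

$$
\mathcal R=\max_j\omega_j\le\kappa(B)\,\|Dw_*+\eta\|_\infty .
$$

**PROOF.** The set $T(0)$ is symmetric about $0$, so its radius is $\Omega$. Subtracting two equations of the form (3.4) gives $T(\zeta)-T(\zeta)\subseteq2T(0)$. Thus every $T(\zeta)$ has diameter at most $2\Omega$. A radius never exceeds the diameter, and for $|z_j|$ and the maximum norm it equals half the diameter. The last inequality follows from (2.2) and (2.4). □

**THEOREM 3.3.** *Let the problem be solvable, and let (2.3) and (3.2) hold. Then $w_*\in\Pi$ and*

$$
\|\widehat w-w_*\|\le\operatorname{rad}\Pi\le\mathcal R(\theta,\sigma)+Ch^2, \tag{3.6}
$$

*where $C$ depends only on $\theta$ and the seminorm. In particular, the point $\overline w$, which is found by linear programming, satisfies*

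$$
|\overline w_j-w_{*j}|\le\omega_j+Ch^2\quad(j=1,\dots,N),\qquad
\|\overline w-w_*\|_\infty\le\kappa(B)\|Dw_*+\eta\|_\infty+Ch^2 . \tag{3.7}
$$

**PROOF.** By Theorem 3.1, every $w\in Q$ lies in $\mathbb R^P$ and satisfies $|s(\widetilde\theta,w)|_A\le(Dw+\eta)_A$. Since $s(\theta,w_*)_A=0$, it follows that

$$
\|(K(w-w_*))_A\|_\infty=\|s(\theta,w)_A\|_\infty\le Lh .
$$

By (2.2), $Q$ lies in the cube with centre $w_*$ and half-width $\kappa(B)Lh$. Hence

$$
\|r\|_\infty\le\kappa(B)Lh,\qquad \|Dr\|_\infty\le N\kappa(B)Lh^2 . \tag{3.8}
$$

Put $\zeta=\widetilde\theta-\theta$. For any $w=w_*+z$ and any $\zeta'$, the following identity holds in the rows indexed by $A$:

$$
Kz+s(\zeta-\zeta',w_*)=\bigl[s(\widetilde\theta,w)-s(\zeta',m)\bigr]-K(\zeta)z+K(\zeta')(m-w_*). \tag{3.9}
$$

First take $z=0$ and $\zeta'=\zeta$. Since $|m-w_*|\le r$, the bracket is bounded in absolute value by $Dr$ in these rows. Thus $w_*\in\Pi$, which proves the first inequality in (3.6).

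Next take any $w\in\Pi$, with $\zeta'$ as in (2.5). Then $|z|\le2r$, so (2.4) and (3.9) give

$$
\bigl\|\bigl(Kz+s(\zeta-\zeta',w_*)\bigr)_A\bigr\|_\infty\le4\|Dr\|_\infty .
$$

Hence $(z,\zeta')$ violates by at most $4\|Dr\|_\infty$ the linear system

$$
\bigl(Kz-s(\zeta',w_*)\bigr)_A=-s(\zeta,w_*)_A,\qquad -\sigma\le\zeta'\le\sigma
$$

in the unknowns $z\in\mathbb R^P$ and $\zeta'$. This system has the solution $(0,\zeta)$. Its matrix depends only on $\theta$, because $\zeta$ and $\sigma$ occur only in the right-hand sides.

By Hoffman's theorem and (3.8), $z$ is within $Ch^2$ of $T(\zeta)$. Therefore $\operatorname{rad}\Pi\le\operatorname{rad}T(\zeta)+Ch^2$, which proves (3.6). Applying (3.6) to the coordinate seminorms and the maximum norm, and using Lemma 3.2, gives (3.7). □

The middle term of (3.6) is determined by the approximate data, so it is an a posteriori error bound in the range (3.2). Also, every point of $\Pi$ is within $2\mathcal R+2Ch^2$ of $w_*$. Thus linear programming alone attains the leading term to within a factor of two in every norm.

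## 4. Optimality of the estimate

A *method* is an arbitrary map $\Phi$ assigning a vector in $\mathbb R^N$ to approximate data and error levels. We assume neither continuity nor computability. Fix $\sigma$, let $\rho$ denote distance in the chosen seminorm, and define

$$
E_\Phi(\theta,t)=\sup_{|\widetilde\theta-\theta|\le t\sigma}\rho\bigl(\Phi(\widetilde\theta,t\sigma),W_*(\theta)\bigr),\qquad
\gamma_\Phi(\theta)=\limsup_{t\downarrow0}\frac{E_\Phi(\theta,t)}t .
$$

Let $\Phi_*$ be the refined method with $\varepsilon=0$ and $\tau$ equal to the square root of the largest error level. Theorem 3.3 gives

$$
\gamma_{\Phi_*}(\theta)\le\mathcal R(\theta,\sigma)\qquad\text{for every solvable }\theta. \tag{4.1}
$$

A lower bound cannot hold for every method at every problem, since a constant map can solve any single problem exactly. We show that such exceptions are negligible within each pattern.

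Fix $P\subseteq A\subseteq\{1,\dots,N\}$, and let $A^c$ be the complement of $A$. Consider the open set

$$
\mathcal S=\{\pi=(B,w,y)\in\mathbb R^{p\times n}\times\mathbb R^P\times\mathbb R^{A^c}\mid w_P>0,\ y_{A^c}>0,\ K_{AP}\text{ is injective}\}.
$$

For $\pi\in\mathcal S$, let $\theta(\pi)$ be the data with matrix $B$ and $q=y-Kw$. Then $w$ solves this problem, with slack vector $y$. Injectivity of $K_{AP}$ shows that $\theta(\pi)$ determines $\pi$ and that $\pi$ depends continuously on it. By Theorem 2.1, every solvable problem of pattern $(P,A)$ has this form with $w=w_*$. The set

$$
\mathcal S_1=\{\pi\in\mathcal S\mid W_*(\theta(\pi))=\{w\}\}
$$

parametrizes those whose normal solution is unique. For all $\pi\in\mathcal S$, define $T_\pi(\zeta)$ and $\mathcal R(\pi)$ by (3.4) and (3.5), with $w$ in place of $w_*$.

**LEMMA 4.1.**

(a) *The set $\mathcal S_1$ is open.*

(b) *Its closure contains every $\pi\in\mathcal S$ with $w\in W_*(\theta(\pi))$.*

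(c) *If all entries of $\delta$ and $\xi$ are positive, then $\mathcal R$ is continuous on $\mathcal S$.*

**PROOF.** (a) Write $\theta=\theta(\pi)$, and let $w'\ge0$ and $y'=s(\theta,w')\ge0$. Skew-symmetry gives $\langle w'-w,y'-y\rangle=0$, so

$$
\langle w',y'\rangle=\langle w',y\rangle+\langle w,y'\rangle .
$$

Thus $w'\in W$ exactly when $w'_{A^c}=0$ and $y'_P=0$. It follows that $\pi\notin\mathcal S_1$ exactly when some $z$ with $\|z\|_\infty=1$ satisfies

$$
z_{A^c}=0,\quad z_{A\setminus P}\ge0,\quad (Kz)_P=0,\quad (Kz)_{A\setminus P}\ge0,\quad \langle\mathbf 1,z\rangle\le0. \tag{4.2}
$$

By compactness of the unit sphere, this is a closed condition on $B$.

(b) The affine function

$$
\ell(w')=\sum_{j\notin P}w'_j+\sum_{i\in A}s_i(\theta,w')
$$

is nonnegative on $W$. By injectivity of $K_{AP}$, its only zero in $W$ is $w$. For small $\lambda>0$, the vector $g=\mathbf 1+\lambda\nabla\ell$ is positive, and $w$ is the unique minimizer of $\langle g,\cdot\rangle$ on $W$.

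Put $G=\operatorname{diag}(g)$. Scaling the rows and columns of (2.1) gives data $\theta'=(B',d',c')$ with $K(\theta')=G^{-1}KG^{-1}$ and $q(\theta')=G^{-1}q$. Their solution set is $GW$, and $\|Gw'\|_1=\langle g,w'\rangle$ for $w'\ge0$. Hence $(B',Gw,G^{-1}y)\in\mathcal S_1$. This point tends to $\pi$ as $\lambda\to0$.

(c) Let $\pi$ and $\pi'=(B',w',y')$ range over a compact subset of $\mathcal S$, and let $K'$ correspond to $B'$. The sets $T_\pi(\zeta)$ are then uniformly bounded. If $z\in T_\pi(\zeta)$ has witness $\zeta'$, then

$$
\nu=\bigl(K'z+s(\zeta-\zeta',w')\bigr)_A
$$

satisfies $|\nu|\le\lambda\eta_A$, where $\lambda$ is a constant multiple of the distance between $\pi$ and $\pi'$. Here we have used $\eta>0$.

Add $\nu$ to the entries of $q(\zeta')$ indexed by $A$, and divide the resulting triple by $1+\lambda$. This gives a witness for

$$
\frac z{1+\lambda}\in T_{\pi'}\Bigl(\frac\zeta{1+\lambda}\Bigr).
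$$

Hence $\mathcal R(\pi)\le(1+\lambda)\mathcal R(\pi')$. Interchanging $\pi$ and $\pi'$ proves continuity. □

A *slice* of $\mathcal S_1$ is obtained by fixing the values of those entries $b_{ij}$ for which $\Delta_{ij}=0$. It is an open subset of an affine space, and measure and category below refer to that space.

**THEOREM 4.2.** *Let $\Delta\ge0$, let all entries of $\delta$ and $\xi$ be positive, and let $\Phi$ be any method.*

(a) *For every pattern and every slice of $\mathcal S_1$, the inequality*

$$
\gamma_\Phi(\theta(\pi))\ge\mathcal R(\pi)
$$

*holds outside a subset of the slice that has Lebesgue measure zero and is of the first category.*

(b) *For every solvable $\theta$, whether or not its normal solution is unique,*

$$
\limsup_{\theta'\to\theta}\gamma_\Phi(\theta')\ge\mathcal R(\theta,\sigma),
$$

*where $\theta'$ runs over the problems with a unique normal solution and the same pattern as $\theta$. Equality holds for $\Phi=\Phi_*$.*

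**PROOF.** We first construct displacements that preserve the pattern. Let $\pi=(B,w,y)\in\mathcal S$. Suppose that $z\in\mathbb R^P$ and a triple $\zeta$, with matrix part $B_\zeta$, satisfy $(Kz+s(\zeta,w))_A=0$. Then

$$
\dot\pi(\zeta,z)=\bigl(B_\zeta,\ z,\ Kz+s(\zeta,w)\bigr)
$$

lies in the ambient space of $\mathcal S$. Substitution in $q=y-Kw$ gives, for small $|t|$,

$$
\theta\bigl(\pi+t\dot\pi(\zeta,z)\bigr)=\theta(\pi)+t\zeta+t^2\chi, \tag{4.3}
$$

where $\chi$ has zero matrix part and $q(\chi)=-K(\zeta)z$.

(a) For a positive rational $a$ and a positive integer $k$, let $X$ be the set of points $\pi$ of the slice such that

$$
\mathcal R(\pi)>a,\qquad E_\Phi(\theta(\pi),t)\le at\quad\text{for all } 0<t\le1/k .
$$

These countably many sets cover the exceptional set. It suffices to prove that each is null and nowhere dense.

Fix $\pi\in X$ and choose $|\zeta^0|\le\sigma$ with $\operatorname{rad}T_\pi(\zeta^0)>a$. Let $z^1,\dots,z^l$ be the vertices of $T_\pi(\zeta^0)$, with witnesses $\zeta^1,\dots,\zeta^l$. Multiply all the $z^i$ and $\zeta^i$ by one number $\lambda<1$ close to $1$. The equations in (3.4) are preserved, and now

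$$
|\zeta^i|\le\lambda\sigma\quad(0\le i\le l),\qquad a':=\operatorname{rad}\{z^1,\dots,z^l\}>a .
$$

The directions $\dot\pi^i=\dot\pi(\zeta^0-\zeta^i,z^i)$ are parallel to the slice. In its affine space, let $O_i(t)$ be the open ball with centre $\pi+t\dot\pi^i$ and radius $\beta t$, where $0<\beta\le1$. By Lemma 4.1(a), these balls lie in $\mathcal S_1$ for small $t$.

Put $\widetilde\theta=\theta(\pi)+t\zeta^0$. For $\pi'=(B',w',y')\in O_i(t)$, formula (4.3) gives

$$
\widetilde\theta-\theta(\pi')=t\zeta^i+O(\beta t+t^2),\qquad w'=w+tz^i+O(\beta t),
$$

with constants independent of $\beta$ and $t$. The zero entries of $\sigma$ are all matrix entries, and at these $\widetilde\theta-\theta(\pi')$ vanishes exactly. Since $\lambda<1$, we can fix $\beta$ so that, for all small $t$, all $i$ and all $\pi'\in O_i(t)$,

$$
|\widetilde\theta-\theta(\pi')|\le t\sigma,\qquad \|w'-w-tz^i\|<(a'-a)t .
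$$

Thus the single observation $\widetilde\theta$ is compatible with every problem in all the balls.

By the definition of $a'$, there is an index $i$, depending on $t$, such that

$$
\|\Phi(\widetilde\theta,t\sigma)-w-tz^i\|\ge a't .
$$

For this $i$ we have $E_\Phi(\theta(\pi'),t)>at$ for every $\pi'\in O_i(t)$. When $t\le1/k$, the open ball $O_i(t)$ therefore misses $X$, and hence also its closure $\overline X$.

So, for all small $t$, a ball of radius $\beta t$ at distance $O(t)$ from $\pi$ misses $\overline X$. It follows that no point of $X$ is an interior point or a density point of $\overline X$. The first fact shows that $X$ is nowhere dense. The second, together with Lebesgue's density theorem, shows that $X$ is null.

(b) Write $\theta=\theta(\pi)$ with $w=w_*$. By Lemma 4.1(a) and (b), every open neighbourhood of $\pi$ contains a nonempty open subset of some slice of $\mathcal S_1$. By part (a), it contains a point $\pi'$ with $\gamma_\Phi(\theta(\pi'))\ge\mathcal R(\pi')$. Continuity of $\mathcal R$ gives the inequality. For $\Phi_*$, the reverse inequality follows from (4.1) and the same continuity. □

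A local lower bound survives when some entries of $\delta$ or $\xi$ vanish. Let $\pi\in\mathcal S_1$, and take $z\in T_\pi(0)$ with $\|z\|=\Omega$ and witness $\zeta'$. By (4.3), the two problems $\theta(\pi\pm t\dot\pi(-\zeta',z))$ differ by exactly $2t\zeta'$, so their midpoint is compatible with both at level $t\sigma$. For small $t$, their unique normal solutions are $w\pm tz$. Every method therefore errs by at least $t\Omega$ on one of them. For a single coordinate or the maximum norm, this equals $t\mathcal R$.

**COROLLARY 4.3.** *Let $B\ne0$, and measure errors in the maximum norm. Then $\kappa(B)$ is the least number $\kappa$ for which some method satisfies*

$$
\gamma_\Phi(\theta)\le\kappa\,\|Dw_*+\eta\|_\infty
$$

*for all levels $\sigma$ and all solvable problems with matrix $B$.*

**PROOF.** The value $\kappa(B)$ is admissible by (3.7). For the converse, take $\Delta=0$ and $\eta=\mathbf 1$. Let $B_{IJ}$ attain the maximum defining $\kappa(B)$, and put $P=A=J\cup(n+I)$.

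Then $K_{PP}$ is invertible, so (4.2) has no nonzero solution. Every point of $\mathcal S$ with matrix $B$ thus belongs to $\mathcal S_1$, and these points form a nonempty slice. On it,

$$
\mathcal R=\|K_{PP}^{-1}\|_\infty=\kappa(B),\qquad \|Dw_*+\eta\|_\infty=1 .
$$

Theorem 4.2(a) gives $\kappa\ge\kappa(B)$. □

## 5. Model problem 1

We take the unstable problem from [7, Section 4]:

$$
B=\begin{bmatrix}1&2\\-\sqrt5&-\sqrt{20}\end{bmatrix},\qquad
d=\begin{bmatrix}6\\-\sqrt{180}\end{bmatrix},\qquad
c=\begin{bmatrix}1\\1\end{bmatrix}.
$$

Its unique normal solution is $w_*=(0,3,0,1/\sqrt{20})$, with slack vector $(1/2,0,0,0)$. Thus $P=\{2,4\}$ and $A=\{2,3,4\}$.

Let every error level equal $t$. Writing $\zeta'=(B',d',c')$, the equations defining $T(0)$ are

$$
-\sqrt{20}\,z_4=c_2'+\frac{b_{22}'}{\sqrt{20}},\qquad
-2z_2=d_1'-3b_{12}',\qquad
\sqrt{20}\,z_2=d_2'-3b_{22}' .
$$

The third equation gives $|z_2|\le4t/\sqrt{20}$, and the second can then always be satisfied. Hence

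$$
\omega_1=\omega_3=0,\qquad \omega_2=\frac{2t}{\sqrt5},\qquad \omega_4=\frac{(1+\sqrt{20})\,t}{20}.
$$

For comparison, form $\widetilde\theta$ by subtracting $t<1/2$ from each entry of $B$ and $c$ and adding $t$ to each entry of $d$. The constraints of $W(\sigma)$ then include

$$
(\sqrt5+2t)u_1+(\sqrt{20}+2t)u_2\ge\sqrt{180}-2t,\qquad
\sqrt{180}\,v_2\ge(1-2t)(u_1+u_2)+6v_1 .
$$

The nonnegative vector of least $\ell_1$-norm satisfying these two constraints has $u_1=v_1=0$ and makes both of them equalities. It also satisfies the remaining constraints. The original method therefore returns

$$
u_2=3-\frac{8t}{\sqrt{20}+2t}.
$$

To first order, this error is twice the worst-case bound $\omega_2$ of the refined method.

## 6. Model problem 2

The gain can be arbitrarily large. For $0<a<1$ consider

$$
u_1+(2+a)u_2\to\min,\qquad u_1+2u_2\ge1,\quad u\ge0 .
$$

Here $B=[-1\ \ {-2}]$, $d=-1$, $\kappa(B)=1$ and $W=\{(1,0,1)\}$, none of which depends on $a$. Take $\Delta=0$ and $\eta=t\mathbf 1$. By (3.7), the refined method has error at most $t+O(t^2)$ in the maximum norm as $t\to0$.

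Now apply the original method with $\widetilde\theta=\theta$, $\varepsilon=0$ and $0<t\le a/9$. After removal of a redundant constraint, $W(\sigma)$ is given by $w\ge0$ and

$$
u_1+2u_2\ge1-t,\qquad v\le1+t,\qquad (1-t)u_1+(2+a-t)u_2\le(1+t)v .
$$

At a minimizer of $\|w\|_1$, the first and third constraints are equalities, since otherwise one could scale down $w$ or decrease $v$. Thus

$$
u_1=1-t-2u_2,\qquad (1+t)v=(1-t)^2+(a+t)u_2 .
$$

Since $a<1$, the norm decreases as $u_2$ grows, until $v=1+t$. The minimizer has

$$
u_2=\frac{4t}{a+t},\qquad u_1=1-t-\frac{8t}{a+t}>0 .
$$

The asymptotic constant of the original method is therefore at least $1+8/a$, while that of the refined method is at most $1$. In particular, the constant in [7, Theorem 3.2] really depends on $c$, as the proof given there allows. It cannot be bounded in terms of $B$ alone, although the concluding section of that paper suggests otherwise.

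The same example shows that a condition such as (3.2) is needed. Replacing $a$ by $-a$ moves the primal solution to $(0,1/2)$. At the level $t=a$, the observation $\widetilde c=(1,2)$ is compatible with both problems, so every method errs by at least $1/2$ on one of them. If the constant is independent of $c$, the range of validity must depend on $c$.

Finally, $\mathcal R$ can be far below the sensitivity constants of [2, 3], even for a stable problem. Minimize $u$ subject to $u\ge1$ and $au\ge a$, with $0<a<1$. An error $t$ in the second right-hand side can move the solution by $t/a$. Yet for $\Delta=0$ and $\eta=t\mathbf 1$, formula (3.5) gives $\mathcal R=t$ in the maximum norm.

## 7. Conclusion

For every solvable LP problem and sufficiently small errors, the refined method replaces the estimate $O(h+\varepsilon)$ of [7] by $\mathcal R+O(h^2)$, and its output converges to a single normal solution. When the levels $\delta$ and $\xi$ are positive, the leading term is the best possible among all methods in the sense of Theorem 4.2. In the maximum norm, the best constant depending on the matrix alone is $\kappa(B)$.

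The improvement has two costs. In the maximum norm, the method solves up to $6N+1$ LP problems instead of one. The estimate also holds only in the range (3.2), which depends on the unknown exact data. Section 6 shows that some such dependence is unavoidable, but we do not claim that (3.2) is the widest possible range.
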